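# A Short Derivation of the Replicator Dynamic from Imitation in Winner-takes-all Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohlin, Östling & Wang (2020) study global cumulative imitation in symmetric winner-takes-all games. Their main theorem assumes a Poisson number of players, proportional choice, no similarity weighting, and a constant $c>0$ added to all reinforcements. It states that the limit set of play is almost surely compact, invariant under a perturbed replicator dynamic, and without proper attractors. This paper gives a short, self-contained proof, based on a second-moment bound and Gronwall's inequality. The proof uses no stochastic approximation theorem, martingale convergence theorem, maximal inequality or chain recurrence. It also extends to $c=0$, which the original argument excludes.

*JEL codes:* C72, C73.

*Key words:* Learning, imitation, replicator dynamic, stochastic approximation, lowest unique positive integer game.

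## 1. Introduction

When players accumulate experience, each new observation matters less than the one before. Their behavior may then come to resemble the solution of a differential equation, even though every round of play is random. Mohlin et al. (2020) establish such a result for *global cumulative imitation (GCI)*, in which everyone reinforces the action that has just won. Their Proposition 1 relates the long-run outcome of GCI in *winner-takes-all (WTA)* games to the replicator dynamic multiplied by the expected number of players.

This paper proves that proposition from first principles. The idea is to remove the noise from the attractions before they are normalized into probabilities. Attractions are plain sums, so by the law of large numbers, replacing each reinforcement by its conditional mean changes the choice probabilities by a vanishing amount. The modified probabilities solve the perturbed replicator equation up to an error that tends to zero. The limit set of such a path can be examined directly.

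The original proof rests on Propositions 4.1, 4.2 and 5.3, Remark 4.3 and Theorem 5.7 of Benaïm (1999). The shortest earlier route I know uses the textbook argument in Borkar (2008, Chapter 2) for all of these except Proposition 5.3. Both routes have four stages:

1. Control step-weighted sums of the noise, by a maximal inequality or by martingale convergence.
2. Compare the noisy recursion with the differential equation.
3. Construct chains of approximate orbits within the limit set.
4. Deduce from these chains that there is no proper attractor.

Here the first stage becomes a variance calculation for an unweighted sum, and the second becomes two identities and Gronwall's inequality. The last two are replaced by one short trapping argument. A further complication also disappears. The step size in Mohlin et al. (2020) depends on whether the current round has a winner, so the step-weighted noise need not have conditional mean zero. In the present proof the noise is never weighted.

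The individual devices are not new. Subtracting averaged noise is a known technique in stochastic approximation (see Wang et al., 1996, 1997, and recently Chandak, 2026). The time scale is a variant of the one Schreiber (2001) uses for urn models. Laruelle & Pagès (2013) apply the martingale law of large numbers to urns before invoking stochastic approximation theory. The passage through square times is Rajchman's method (see Chung, 2001, Section 5.1). The deterministic conclusion belongs to the theory of asymptotically autonomous equations (Markus, 1956; Mischaikow et al., 1995). The trapping argument is adapted from proofs of convergence to an attractor (Benaïm, 1999; Faure & Schreiber, 2015), and is applied here inside the limit set. The contribution is to combine these devices so that the general theory is not needed.

Section 2 sets out the model and the results, including the case $c=0$ and the consequences for two specific games. Section 3 concludes. Appendix A contains the proofs.

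## 2. Theoretical Framework

### *2.1. WTA Games*

Players choose numbers in $\{1,\dots,K\}$, and $\Delta$ is the simplex of mixed strategies. The game is symmetric, so the outcome depends only on the vector $m$ that counts the players choosing each number. A rule $k^*(m)$ either selects one of the chosen numbers or declares that there is no winner. A prize of 1 goes to a player drawn uniformly from those who chose the winning number.

The number of players is Poisson with mean $n>0$. If they use the strategy $p\in\Delta$, the count vector has distribution

$$P_p(m)=e^{-n}\prod_{i=1}^K\frac{(np_i)^{m_i}}{m_i!}.$$

As usual in Poisson games, a participant's opponents have this same distribution. With $e_k$ the $k$th unit vector, the expected payoff to $k$ is

$$\pi_k(p)=\sum_m P_p(m)\,\frac{\mathbf 1\{k^*(m+e_k)=k\}}{m_k+1}.$$

Since $np_kP_p(m)/(m_k+1)=P_p(m+e_k)$, the probability that $k$ is the winning number is

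$$w_k(p)=\sum_m P_p(m)\,\mathbf 1\{k^*(m)=k\}=np_k\pi_k(p). \tag{1}$$

This power series in $p$ converges everywhere, so $w$ is smooth and hence Lipschitz on $\Delta$.

### *2.2. Global Cumulative Imitation (GCI)*

Write $\langle v\rangle=\sum_k v_k$. Fix strictly positive initial attractions $A(1)\in\mathbb R^K$ and a constant $c\ge0$. In period $t$ the game is played with strategy $p(t)$, where

$$p(t)=\frac{A(t)}{\langle A(t)\rangle},\qquad A(t+1)=A(t)+r(t),\qquad r_k(t)=c+\mathbf 1\{k\text{ wins in period }t\}. \tag{2}$$

This is GCI with proportional choice ($\lambda=1$) and no similarity weighting.

The interpolated process $\tilde p$ moves linearly from $p(t)$ to $p(t+1)$ in time $1/(t+1)$. Reinforcements are bounded, and either $\langle A(t)\rangle\to\infty$ or $A(t)$ is eventually constant. Hence $p(t+1)-p(t)\to0$, and the $\omega$-limit set of $\tilde p$ is the set $L$ of subsequential limits of $p(t)$.

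### *2.3. Deterministic Approximation of GCI*

#### *2.3.1. The Perturbed Replicator Dynamic*

The main result is Proposition 1 of Mohlin et al. (2020). Its dynamical terms are defined in Appendix A.

**Proposition 1.** *Let the process (2), with $c>0$, be played in a WTA game with a Poisson number of players. Almost surely, the $\omega$-limit set $L$ of $\tilde p$ is compact, is invariant, and admits no proper attractor, under the flow of*

$$\dot p_k=np_k\Big(\pi_k(p)-\sum_{j=1}^Kp_j\pi_j(p)\Big)+c(1-Kp_k). \tag{3}$$

Mohlin et al. (2020, Remark A1) need $c>0$ because winners may become rare near the boundary of the simplex, so that their step-size conditions are no longer guaranteed. The present proof requires only a change of clock to handle this.

**Corollary 1.** *Proposition 1 also holds for $c=0$, in which case (3) is exactly the replicator dynamic multiplied by $n$.*

#### *2.3.2. Implications for the LUPI and CUPI Games*

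In the *lowest unique positive integer (LUPI)* game, the winning number is the smallest one chosen exactly once. The *center-most unique positive integer (CUPI)* game is the same game with the numbers relabeled. Mohlin et al. (2020, Proposition 2) draw the following conclusions for sufficiently small $c$. A short argument gives them for every $c>0$.

**Proposition 2.** *Let the process (2), with any $c>0$, be played in the Poisson LUPI or CUPI game.*

1. *The dynamic (3) has exactly one rest point in $\Delta$, and it is interior.*
2. *Almost surely, if $p(t)$ converges, then its limit is this rest point.*
3. *On every sample path, $\liminf_t p_k(t)\ge c/(1+Kc)$ for all $k$.*

## 3. Concluding Remarks

The proof of Proposition 1 uses little about the game: reinforcements are bounded, are at least $c$, and have a conditional mean that is Lipschitz in the current strategy. The replicator form and the factor $n$ come entirely from (1). The results do not assert that play converges to a point, and they do not cover similarity-weighted GCI.

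## References

Benaïm, M. (1999), Dynamics of stochastic approximation algorithms, *in* 'Séminaire de Probabilités XXXIII', Vol. 1709 of *Lecture Notes in Mathematics*, Springer, Berlin, pp. 1–68.

Borkar, V. S. (2008), *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press.

Chandak, S. (2026), Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chung, K. L. (2001), *A Course in Probability Theory*, 3rd edn, Academic Press.

Faure, M. & Schreiber, S. J. (2015), 'Convergence of generalized urn models to non-equilibrium attractors', *Stochastic Processes and their Applications* **125**(8), 3053–3074.

Laruelle, S. & Pagès, G. (2013), 'Randomized urn models revisited using stochastic approximation', *Annals of Applied Probability* **23**(4), 1409–1436.

Markus, L. (1956), Asymptotically autonomous differential systems, *in* 'Contributions to the Theory of Nonlinear Oscillations', Vol. 3, Princeton University Press, pp. 17–29.

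Mischaikow, K., Smith, H. & Thieme, H. R. (1995), 'Asymptotically autonomous semiflows: Chain recurrence and Lyapunov functions', *Transactions of the American Mathematical Society* **347**(5), 1669–1685.

Mohlin, E., Östling, R. & Wang, J. T.-y. (2020), 'Learning by similarity-weighted imitation in winner-takes-all games', *Games and Economic Behavior* **120**, 225–245.

Schreiber, S. J. (2001), 'Urn models, replicator processes, and random genetic drift', *SIAM Journal on Applied Mathematics* **61**(6), 2148–2167.

Wang, I.-J., Chong, E. K. P. & Kulkarni, S. R. (1996), 'Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms', *Advances in Applied Probability* **28**(3), 784–801.

Wang, I.-J., Chong, E. K. P. & Kulkarni, S. R. (1997), 'Weighted averaging and stochastic approximation', *Mathematics of Control, Signals, and Systems* **10**(1), 41–60.

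## Appendix A: Proofs

### *Concepts and Notation*

Put $g_k(p)=w_k(p)+c$. Given the history before period $t$, the mean of $r(t)$ is $g(p(t))$. By (1), equation (3) reads $\dot p=F(p)$, where

$$F(p)=g(p)-\langle g(p)\rangle\,p.$$

Extend $F$ from $\Delta$ to $\mathbb R^K$ by composing it with the nearest-point projection onto $\Delta$. The extension has a Lipschitz constant $\ell$ in the Euclidean norm, so it generates a flow $(\Phi_s)_{s\in\mathbb R}$. Orbits through $L$ will be shown to stay in $L\subset\Delta$, so the choice of extension is immaterial.

A set is *invariant* if every $\Phi_s$ maps it onto itself. An *attractor* in $L$ is a nonempty compact invariant set $\Lambda\subset L$ with a neighborhood $U$, relative to $L$, such that $\operatorname{dist}(\Phi_s y,\Lambda)\to0$ as $s\to\infty$, uniformly in $y\in U$. It is *proper* if $\Lambda\ne L$.[^1]

[^1]: This is the meaning in Benaïm (1999), from which Mohlin et al. (2020) obtain their conclusion. Their Appendix A describes a proper attractor as one containing no smaller attractor. That wording cannot be intended, since the proposition would then fail whenever $L$ is a single point.

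### *Proof of Proposition 1*

*Step 1: The accumulated noise is $o(t)$.* Let

$$M(t)=\sum_{u<t}\big(r(u)-g(p(u))\big).$$

The summands have norm at most 2 and conditional mean zero. They are therefore orthogonal, and $\mathbb E\|M(t)\|^2\le4t$. It follows that $\mathbb E\sum_j\|M(j^2)/j^2\|^2<\infty$, so $M(j^2)/j^2\to0$ almost surely. For $j^2\le t<(j+1)^2$ we have $\|M(t)-M(j^2)\|\le4j$. Hence $M(t)/t\to0$ almost surely. Fix a sample path on which this holds. The rest of the proof is deterministic.

*Step 2: Removing the noise.* Define

$$B(t)=A(t)-M(t)=A(1)+\sum_{u<t}g(p(u)),\qquad b(t)=\langle B(t)\rangle,\qquad q(t)=\frac{B(t)}{b(t)}\in\Delta.$$

Each increment of $b$ lies in $[Kc,1+Kc]$, so $b(t)$ is of exact order $t$. The choice rule says that $bq+M=(b+\langle M\rangle)p$, which gives

$$p(t)-q(t)=\frac{M(t)-\langle M(t)\rangle\,p(t)}{b(t)}\to0. \tag{A1}$$

From $B(t+1)=B(t)+g(p(t))$ and (A1),

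$$b(t+1)\big(q(t+1)-q(t)\big)=g(p(t))-\langle g(p(t))\rangle\,q(t)=F(p(t))+o(1). \tag{A2}$$

Let $x$ be the polygonal path that moves from $q(t)$ to $q(t+1)$ in time $1/b(t+1)$. These durations sum to infinity, so $x$ is defined on $[0,\infty)$. Its velocity on the $t$th segment is given by (A2). The lengths of the segments tend to zero, so by (A1), $x-p(t)=o(1)$ uniformly on the $t$th segment. Thus $x$ has limit set $L$ and, away from its corners,

$$\dot x(\tau)=F(x(\tau))+\delta(\tau),\qquad \delta(\tau)\to0\text{ as }\tau\to\infty. \tag{A3}$$

*Step 3: Invariance.* As the limit set of a bounded path, $L$ is nonempty and compact. For $|s|\le T\le\tau$ and any $y$, (A3) and Gronwall's inequality, applied forward or backward in time, give

$$\|x(\tau+s)-\Phi_sy\|\le e^{\ell T}\Big(\|x(\tau)-y\|+T\sup_{u\ge\tau-T}\|\delta(u)\|\Big).$$

Consequently,

$$\tau_j\to\infty,\quad x(\tau_j)\to y,\quad s_j\to s\in\mathbb R\qquad\Longrightarrow\qquad x(\tau_j+s_j)\to\Phi_sy. \tag{A4}$$

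So $\Phi_sL\subset L$ for every real $s$. Using this for both $s$ and $-s$ gives $\Phi_sL=L$.

*Step 4: No proper attractor.* Let $\Lambda$ be an attractor in $L$ with neighborhood $U$, and write $d(y)=\operatorname{dist}(y,\Lambda)$. Take any $\varepsilon>0$ small enough that $U$ contains every $y\in L$ with $d(y)\le\varepsilon$. Choose $T>0$ such that $d(\Phi_sy)<\varepsilon$ for all $y\in U$ and $s\ge T$. Then, for all sufficiently large $\tau$,

$$d(x(\tau))\le\varepsilon\qquad\Longrightarrow\qquad d(x(\tau+s))\le\varepsilon\ \text{ for all }s\in[T,2T]. \tag{A5}$$

Otherwise there are counterexamples $(\tau_j,s_j)$ with $\tau_j\to\infty$. Along a subsequence, $s_j\to s\ge T$ and $x(\tau_j)\to y\in L$ with $d(y)\le\varepsilon$. Then $y\in U$, while (A4) gives $d(\Phi_sy)\ge\varepsilon$. This contradicts the choice of $T$.

Since $\emptyset\ne\Lambda\subset L$, the premise of (A5) holds at arbitrarily large times. Every $s\ge T$ is a finite sum of numbers in $[T,2T]$, so iterating (A5) shows that $d(x(\tau))\le\varepsilon$ for all large $\tau$. Hence $d\le\varepsilon$ on $L$. As $\varepsilon$ can be arbitrarily small, $\Lambda=L$. ■

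### *Proposition 1 with Heterogeneous Initial Attractions*

Mohlin et al. (2020) also allow finitely many individuals with different initial attractions, with $p(t)$ their average strategy. Let $A(t)$ be the attractions of one individual. Those of individual $i$ are then $A(t)+D^i$ for a constant vector $D^i$. Replacing $M$ by $M+D^i$ in (A1) shows that every individual's strategy is $q(t)+o(1)$, and hence so is $p(t)$. The rest of the proof is unchanged.

### *Proof of Corollary 1*

If no count vector has a winner, then $p(t)$ is constant and $F=0$, so the claim is immediate. Otherwise $W(p)=\langle w(p)\rangle\in(0,1]$ for every interior $p$. The strategy $p(t)$ is always interior and stays fixed until someone wins, so almost surely there are infinitely many wins.

Delete the periods without a winner and renumber the others, which does not change $L$. Now $r(t)$ is a unit vector with conditional mean $w(p(t))/W(p(t))$. Use this mean in place of $g(p(t))$ in defining $M$ and $B$. Then $b$ grows by exactly 1 per period, so Step 1 and (A1) hold as before. Multiplying the first equality in (A2) by $W(p(t))$ gives

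$$W(p(t))\,b(t+1)\big(q(t+1)-q(t)\big)=w(p(t))-W(p(t))\,q(t)=F(p(t))+o(1).$$

Give the $t$th segment of $x$ the duration $1/[W(p(t))\,b(t+1)]$. These durations sum to infinity because $W\le1$, and the $t$th segment has length at most $2/b(t+1)\to0$. So $x$ again has limit set $L$ and satisfies (A3), and Steps 3 and 4 apply. ■

### *Proof of Proposition 2*

*Part 1.* It suffices to treat LUPI. The rest points are the fixed points of $p\mapsto g(p)/\langle g(p)\rangle$. One exists by Brouwer's theorem, and all are interior because $g_k\ge c$.

At a rest point, put $z_k=np_k$, $Z_k=z_1+\dots+z_k$ with $Z_0=0$, and $v=\langle g(p)\rangle/n$. Then $w_k=vz_k-c$, so $z_k\ge c/v$. The counts of different numbers are independent, so the LUPI rule gives $w_k=z_ke^{-z_k}(1-\sum_{i<k}w_i)$. Combining these equations,

$$h_v(z_k)+Z_{k-1}=\frac{1+(k-1)c}{v},\qquad\text{where } h_v(z)=e^z\Big(1-\frac{c}{vz}\Big). \tag{A6}$$

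For $z\ge c/v$, put $\theta=c/(vz)\in(0,1]$. The derivative of $h_v$ at $z$ is $(1-\theta)e^z+\theta e^z/z>1$. Hence (A6) determines $z_1,\dots,z_K$ successively from $v$.

It remains to exclude two rest points $(z,v)$ and $(z',v')$ with $v<v'$. For such a pair, (A6) and $h_{v'}>h_v$ give

$$Z_{k-1}-Z'_{k-1}>h_{v'}(z'_k)-h_{v'}(z_k)\qquad\text{for all }k.$$

Since $Z_K=Z'_K=n$, there is a first $k\ge1$ with $Z_k\le Z'_k$. For this $k$ we have $z'_k-z_k\ge Z_{k-1}-Z'_{k-1}\ge0$. Both $z_k$ and $z'_k$ lie in $[c/v',\infty)$, where $h_{v'}$ has slope above 1. So $h_{v'}(z'_k)-h_{v'}(z_k)\ge Z_{k-1}-Z'_{k-1}$, a contradiction.

*Part 2.* If $p(t)$ converges, then $L$ is a single point. By Proposition 1 it is almost surely invariant, and hence a rest point.

*Part 3.* This follows from $A_k(t)\ge c(t-1)$ and $\langle A(t)\rangle\le\langle A(1)\rangle+(1+Kc)(t-1)$. ■
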